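# Relative-Depth Acyclicity for Existential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acyclicity notions are sufficient conditions for the chase of a set of existential rules to terminate. Baget, Garreau, Mugnier and Rocher combined the position-based notions with rule dependencies and unifiers, obtaining coNP-complete conditions $Y^D$ and $Y^U$. Like model-faithful acyclicity (*mfa*), these accept only rule sets whose nulls have linear depth. We introduce *relative-depth acyclicity*, a condition for skolem chase termination that bounds differences between depths. With dependencies and unifiers, it strictly contains those coNP conditions and remains coNP-complete. Without them, it is decidable in polynomial time and strictly contains super-weak acyclicity. For unbounded predicate arity, even the polynomial version accepts chases of Ackermannian depth, and its query entailment problem is Ackermann-complete. It therefore has no primitive recursive translation into *mfa*. The new condition does not contain *mfa*, but no sound condition in coNP does unless NP = PSPACE.

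## 1 INTRODUCTION

Existential rules extend Datalog with the ability to introduce unknown individuals. A common way to answer queries under such rules is to run the *chase*, which adds consequences to the data until none is missing. Whether the skolem chase halts on all data is undecidable [10], so one relies on sufficient conditions, known as acyclicity notions. These are compared by the rule sets they accept and by the cost of the test.

Baget, Garreau, Mugnier and Rocher [1] turn each position-based notion $Y$, from weak acyclicity (*wa*) to super-weak acyclicity (*swa*), into larger notions $Y^D$ and $Y^U$. Their main result is that these still ensure termination and are coNP-complete to check. More general conditions for the skolem chase run the chase itself, at exponential or higher cost [6, 21].

The notions of [1] and [6] all reject a rule set as soon as a skolem function can be nested in itself. The depth of their nulls is therefore linear in the size of the rules. The bounded classes of [21] allow deeper nulls, but their test builds those nulls. We know of no earlier condition for the skolem chase that has an elementary test and allows non-elementary depth.

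**Paper contributions.** We define *relative-depth acyclicity* (*rda*) on each of the three graphs $F$, $D$, $U$ of [1].

*1. A larger class at the same cost.* Each $rda^X$ ensures skolem chase termination (Theorem 1) and strictly contains $swa^X$ (Theorem 2). The class $rda^F$ is recognizable in polynomial time, while $rda^D$ and $rda^U$ are coNP-complete (Theorem 3).

*2. The size of the gain.* For unbounded arity, query entailment is Ackermann-complete for each $rda^X$ (Theorem 4). Even $rda^F$ lies outside every class with a primitive recursive depth bound, and it cannot be translated into *mfa* by any primitive recursive procedure.

| Class | Recognition | Depth of nulls | Entailment |
|---|---|---|---|
| $Y$ from *wa* to *swa* | PTIME | linear | in 2EXPTIME |
| $Y^D$, $Y^U$ for these $Y$ [1] | coNP-complete | linear | in 2EXPTIME |
| *mfa* [6] | 2EXPTIME-complete | linear | in 2EXPTIME |
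| $k$-exponentially bounded [21] | in $(k{+}2)$-EXPTIME | $k$-exponential | in $(k{+}2)$-EXPTIME |
| $rda^F$ | **PTIME** | **Ackermannian** | ACK-complete |
| $rda^D$, $rda^U$ | **coNP-complete** | **Ackermannian** | ACK-complete |

The new classes do not contain *mfa*, and we do not claim that they contain the refinement $Y^{U+}$ sketched in [1]. Section 6 shows that, unless NP = PSPACE, no sound class in coNP contains either one (for $Y^{U+}$, under the reading stated there).

Several ingredients have precedents. Depth bounds computed as a least fixpoint come from argument rankings [16]. Inequalities between argument sizes are classical in logic programming [20, 4], as are difference bounds in program analysis [18]. Our lexicographic test is a simple instance of the size-change principle [15]. The idea of letting a Datalog computation along a chain of nulls decide whether the chain grows is taken from the undecidability proof in [10].

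Section 3 reviews the known notions, and Sections 4 and 5 present the two contributions. Longer proofs are in the appendix.

## 2 PRELIMINARIES

A *rule* $B\to H$ consists of two non-empty finite sets of atoms over variables and constants, its *body* and its *head*. Variables occurring in both are *frontier* variables, and those occurring only in $H$ are *existential*. Distinct rules share no variable, although our examples reuse names. Throughout, $\mathcal R$ is a finite set of rules and $N$ is its number of symbols. A *fact* is a finite set of atoms over constants. BCQ *entailment* asks whether a fact $F$ and $\mathcal R$ entail a Boolean conjunctive query $Q$; all three are part of the input.

Skolemization replaces each existential variable $z$ by $f_z(\vec x)$, where $\vec x$ lists the frontier. Ground terms other than constants are *nulls*. The *depth* of a term is defined by $d(c)=0$ for constants and $d(f_z(t_1,\dots,t_k))=1+\max(0,d(t_1),\dots,d(t_k))$.

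A *derivation* from a fact $F_0$ is a sequence of steps $(R_m,\pi_m)$, $m\ge1$, with $R_m=B_m\to H_m$. The substitution $\pi_m$ maps $B_m$ into $F_{m-1}$ and maps each existential variable $z$ to $f_z(\pi_m(\vec x))$. We require that
$$F_m=F_{m-1}\cup\pi_m(H_m)\neq F_{m-1}.$$

The nulls $\pi_m(z)$ are *created* at step $m$. They are pairwise distinct. They are also absent from $F_{m-1}$, since otherwise an earlier step would already have added $\pi_m(H_m)$. An atom of $F_m\setminus F_{m-1}$ is *produced* at step $m$, *by* each head atom that $\pi_m$ maps to it. Step $l$ *supports* step $m$ if some atom of $\pi_m(B_m)$ is produced at step $l$.

The set $\mathcal R$ is *skolem-finite* if all its derivations from all facts are finite. The restricted and core chases then halt as well, and entailment can be decided on the result of a maximal derivation [17, 6].

We use the functions $\Phi_0(n)=n+1$ and $\Phi_{i+1}(n)=\Phi_i^{\,n+1}(n)$, where the exponent denotes iteration. They are monotone in $i$ and in $n$, and $\Phi_1(n)=2n+1$. Let $\mathrm{Ack}(n)=\Phi_{n+1}(n)$. The class ACK consists of the problems decidable in time $\mathrm{Ack}(p(n))$ for some primitive recursive $p$. Acceptance by deterministic Turing machines running in time $\mathrm{Ack}(n)$ is ACK-complete under primitive recursive reductions, and no ACK-hard problem is primitive recursive [19].

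## 3 KNOWN ACYCLICITY NOTIONS

We restate the graphs of [1] in terms of atoms. A *link* is a pair $(h,b)$ of a head atom and a body atom with the same predicate, each taken together with its rule. A set $G$ of links is *correct* if, in every derivation, $(h,b)\in G$ whenever an atom $\pi_m(b)$ is produced by $h$.

The *nodes* of a rule are its variables and a symbol $\circ$ that stands for all constants. We write $a[i]$ for the node at position $i$ of the atom $a$, and add a position $0$ with $a[0]=\circ$. By $\pi_m(\circ)$ we mean an arbitrary constant.

### 3.1 Position-based approach

Weak acyclicity [8], finite domain, argument restrictedness [16], joint acyclicity [14] and super-weak acyclicity [17] form an increasing chain [6]. We only need the last, which can be evaluated on any link set $G$.

The *origin sets* are the least sets $O(\cdot)$ satisfying the following conditions.

- $O(\circ)=\emptyset$, and $O(z)=\{z\}$ for each existential variable $z$.
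- Let $x$ be a body variable. If for every body occurrence $b[i]=x$ there is $(h,b)\in G$ with $z\in O(h[i])$, then $z\in O(x)$.

Write $z\prec z'$ if $z\in O(x)$ for a frontier variable $x$ of the rule of $z'$. Then $\mathcal R$ is *swa on $G$* if $\prec$ is acyclic. Marnette's notion uses the set $G^F$ of all links $(h,b)$ such that $b$ and the skolemized $h$ unify after being renamed apart.

**Lemma 1.** *If $G$ is correct and $\pi_m(x)$ has top symbol $f_z$, then $z\in O(x)$.*

*Proof:* We use induction on $m$. The claim is clear if $x$ is existential. If $b[i]=x$ for a body atom $b$, then $\pi_m(b)$ contains a null, so it is produced at an earlier step by some $h$. We have $(h,b)\in G$ by correctness and $z\in O(h[i])$ by induction. □

**Example 1** (adapted from [6]). Let
$$R_1=p(x_1)\to r(x_1,z_1),q(z_1),\qquad R_2=q(x_2)\to r(x_2,z_2),$$
$$R_3=r(x_3,y_3),q(y_3)\to p(x_3).$$
On $G^F$, the variable $z_1$ enters $O(x_2)$, then $O(x_3)$, then $O(x_1)$. Thus $z_1\prec z_1$, and the set is not *swa*.

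### 3.2 Dependencies and unifiers

A rule $R'$ *depends* on $R$ if there is a two-step derivation, applying $R$ and then $R'$, whose first step supports the second [2, 6]. Write $R\leadsto R'$ for a non-empty path of dependencies from $R$ to $R'$. The set $\mathcal R$ is *aGRD* if no rule satisfies $R\leadsto R$. The set $G^D$ keeps those links of $G^F$ that go from a rule $R$ to a rule $R'$ with $R\leadsto R'$.

Let $R=B\to H$ and $R'=B'\to H'$ be renamed apart, and let $E$ be a set of existential variables of $R$. An *$E$-unifier* of $R'$ with $R$ consists of a substitution $\mu$ and a set $P\subseteq B'$ such that:

- $\mu(P)\subseteq\mu(H)$;
- for each existential variable $z\notin E$ of $R$, $\mu(z)$ is a variable that is the image of no other term of $H$ and does not occur in $\mu(B'\setminus P)$.

This is a piece-unifier [2] in which the variables of $E$ count as frontier variables. It *touches* $z$ if $\mu(z)$ occurs in $\mu(P)$.

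Let $E(R,R')$ be the least set $E$ containing every existential variable of $R$ that is touched by an $E$-unifier of some $R''$ with $R$, where $R\leadsto R''\leadsto R'$. This set plays the role of the agglomerated rule of [1]. The set $G^U$ keeps a link $(h,b)\in G^D$ from $R$ to $R'$ if some $E(R,R')$-unifier of $R'$ with $R$ has $b\in P$ and $\mu(b)=\mu(h)$.

**Proposition 1** (after [1]). *The sets $G^U\subseteq G^D\subseteq G^F$ are correct. Membership of a link is in PTIME for $G^F$, and in NP for $G^D$ and $G^U$.*

We write $swa^X$ for *swa* on $G^X$. To compare these classes with those of [1], we fix three points of interpretation.

1. Dependency has the skolem meaning given above. If one also discards second steps whose head is satisfied in the first-order sense, as the wording of [1] does, skolem termination is lost: $p(x,y)\to p(y,z),p(z,y)$ would not depend on itself. Under that variant, our proofs of correctness and termination apply unchanged to restricted chase derivations.
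2. The *swa* marking of [1] is Marnette's propagation along the edges of the chosen graph, which is what it is stated to compute.
3. The paths defining agglomerated rules may repeat rules and use empty unifiers. The definitions in [1] permit this. Without empty unifiers, the edge from the first to the last of the rules $a(x)\to p(x,z)$; $p(x,y)\to q(y)$; $q(y)\to r(y)$; $p(x,y),r(y)\to a(y)$ would be wrongly omitted.

**Proposition 2.** *Let $Y$ be one of the five notions from wa to swa, and let $X\in\{D,U\}$. Both aGRD and the class $Y^X$ of [1] are included in $swa^X$.*

### 3.3 Approaches that run the chase

A rule set is *mfa* if no derivation nests a symbol $f_z$ inside itself [6]. By Lemma 1, $swa^U\subseteq mfa$.

Its approximation *msa* replaces each existential variable $z$ by a new constant $c_z$. It then saturates the fact made of all atoms over the body constants and one further constant, recording an edge to $c_z$ from the frontier values of each application of the rule of $z$. It accepts if these edges form no cycle. Recognition is EXPTIME-complete for *msa* and 2EXPTIME-complete for *mfa*, and entailment is in 2EXPTIME for both [6].

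Zhang, Zhang and You [21] instead bound the depth of all nulls by a prescribed function $\delta(N)$, and study towers of exponentials of fixed height. We call a rule set *$\delta$-bounded* if this bound holds on all facts.

A separate line of work exploits the blocking of rule applications in the restricted chase [5, 13, 12]. In particular, the saturating rule sets of [12] have non-elementary entailment and EXPTIME-complete recognition. These conditions do not imply skolem-finiteness.

## 4 RELATIVE-DEPTH ACYCLICITY

In Example 1, the first argument of a derived $r$-atom is shallower than the second, so $R_3$ gives back the depth that $R_1$ adds. To record such relations, define the *lead* of a ground term $s$ over a ground term $t$ by
$$\lambda(s,t)=\begin{cases}d(s)-d(t)&\text{if $s$ is a null,}\\-\infty&\text{if $s$ is a constant.}\end{cases}$$
The second case lets a strict inequality hold even on input atoms such as $r(c,c)$. For $k\ge0$, the bound $\lambda(s,t)\le k$ always implies $d(s)\le d(t)+k$. Moreover,
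$$\lambda(s,u)\le\lambda(s,t)+\max(0,\lambda(t,u)).\tag{1}$$
This is trivial if $s$ is a constant. If $s$ and $t$ are nulls, then $\lambda(s,u)=\lambda(s,t)+\lambda(t,u)$. If $s$ is a null and $t$ is a constant, then $\lambda(s,u)\le d(s)=\lambda(s,t)$.

Bounds on leads are taken from a sparse scale. Let $\omega_0=0$, let $\omega_{\ell+1}=\Phi_{N+1}(\omega_\ell+N)$, and put
$$V=\{-1\}\cup\{\omega_\ell+c : 0\le\ell,c\le N\}\cup\{\infty\}.$$
For $\alpha,\beta\in V$, let $\alpha\oplus\beta$ be the least element of $V$ that is at least $\alpha+\max(0,\beta)$. The maximum of the empty subset of $V$ is $-1$. The scale has $O(N^2)$ elements, and our algorithm will only handle their indices $(\ell,c)$.

A *pair* of a rule is $(x,y)$, where $x$ is a head variable and $y$ is a head variable or $\circ$. A *weighting* $w$ maps the pairs of all rules to $V$. The value $w(x,y)$ is a proposed bound on the lead of $x$ over $y$. In particular, $w(x,\circ)$ is a proposed bound on the depth of the nulls that $x$ can take.

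**Definition 1 (Difference graph).** Given $G$ and $w$, the *difference graph* of a rule has the nodes of the rule and the following weighted arcs.

- **(A1)** For each body atom $b$ and positions $i,j$ with $b[i]\ne\circ$, there is an arc from $b[i]$ to $b[j]$ of weight $\max\{w(h[i],h[j]) : (h,b)\in G,\ h[i]\neq\circ\}$.
- **(A2)** For each body variable $x$, there is an arc from $x$ to $\circ$ of weight $\max\{w(z,\circ): z\in O(x)\}$.
- **(A3)** There are arcs of weight $-1$ from $\circ$ to every node, and from every frontier variable to every existential variable.

A path with weights $\alpha_1,\dots,\alpha_k$ has value $\alpha_1\oplus(\alpha_2\oplus\cdots(\alpha_k\oplus0))$, and the empty path has value $0$. If $s$ is not existential, $\hat w(s,t)$ is the least value of a path of at most $N$ arcs from $s$ to $t$. If $z$ is existential, then $\hat w(z,t)=0$ for existential $t$, and otherwise
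$$\hat w(z,t)=1\oplus\max\{\hat w(x,t): x\text{ is a frontier variable}\}.$$

Paths alone cannot bound a recursion in which some lead grows at every step. Such a lead can still be bounded if other arguments climb lexicographically towards a fixed ceiling. The next definition captures this situation.

**Definition 2 (Confined predicate).** Let $0\le\ell<N$ and $K=\omega_\ell+N$. A predicate $p$ of arity $r$ is *$\ell$-confined* (for $G$ and $w$) if its positions $1,\dots,r$ can be ordered so that every head atom $p(t_1,\dots,t_r)$ is an entry or a move, in the following sense.

- It is an *entry* if $\hat w(t_i,t_j)\le K$ for all $i,j$.
- It is a *move* if the body of its rule contains exactly one $p$-atom $p(s_1,\dots,s_r)$, and:
  - **(M1)** for each $j$ there is $i$ with $\hat w(t_j,s_i)\le0$;
  - **(M2)** for each $j$ there is $i$ with $\hat w(s_i,t_j)\le K$;
  - **(M3)** for some $j$, $\hat w(s_j,t_j)=-1$, and $\hat w(s_i,t_i)\le0$ for all $i$ that precede $j$ in the order.

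**Definition 3 (Relative-depth acyclicity).** A weighting $w$ is a *certificate* for $G$ if each pair $(x,y)$ satisfies at least one of the following conditions.

- **(C1)** $\hat w(x,y)\le w(x,y)$.
- **(C2)** The nodes $x$ and $y$ are variables of one head atom, whose predicate is $\ell$-confined for some $\ell$ with $\omega_{\ell+1}\le w(x,y)$.

The set $\mathcal R$ is *rda on $G$* if some certificate has $w(z,\circ)<\infty$ for every existential variable $z$. We write $rda^X$ for *rda* on $G^X$.

In the examples, $G=G^F$ and unlisted pairs have weight $\infty$.

**Example 2 (Cancellation).** The rules of Example 1 have the certificate
$$w(x_1,z_1)=w(x_2,z_2)=-1,\quad w(x_3,\circ)=0,\quad w(z_1,\circ)=1,\quad w(z_2,\circ)=2.$$
The decisive path is $x_3\to y_3\to\circ$ in $R_3$, whose value is $-1\oplus1=0$.

**Example 3 (Doubling).** For $n\ge1$, consider the rules
$$go(x)\to e_0(x,z),\qquad root(x),e_n(x,y)\to go(y),$$
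$$e_i(x,y),e_i(y,u)\to e_{i+1}(x,u)\qquad(0\le i<n).$$
Take $w(z,x)=1$ and $w(z,\circ)=\omega_n+1$ in the first rule, $w(y,\circ)=\omega_n$ in the second, and $w(u,x)=\omega_{i+1}$ in the rule for $e_{i+1}$. Since $root$ occurs in no head, the second rule has an arc $x\to\circ$ of weight $-1$. All pairs satisfy (C1), so the set is $rda^F$.

From $\{go(c),root(c),e_0(c,c)\}$, the chase creates $f_z^{\,j}(c)$ for all $1\le j\le 2^n+1$. The set is therefore not *mfa*.

**Theorem 1 (Termination).** *If $G$ is correct and $\mathcal R$ is rda on $G$, then every term in every derivation has depth at most $\Phi_{N+2}(2N)$. In particular, $\mathcal R$ is skolem-finite.*

The main difficulty is that the ascent required by (M3) need not happen on constants, because the input may contain loops. The proof shows that by the time a recursion first meets a constant, its ceiling already has bounded depth.

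**Theorem 2 (Inclusions).** *We have $rda^F\subseteq rda^D\subseteq rda^U$ and $rda^F\not\subseteq mfa$. For each $X\in\{F,D,U\}$, $swa^X\subsetneq rda^X$. Hence $rda^U$ strictly contains all the classes of Proposition 2.*

*Proof:* Removing links can only shrink the origin sets and lower $\hat w$, and lowering $\hat w$ preserves confinement. A certificate for $G$ is thus a certificate for every subset of $G$. This gives the first two inclusions.

Suppose that $\mathcal R$ is *swa* on $G$. Let $w(z,\circ)$ be the number of variables on a longest $\prec$-chain ending in $z$, which lies between $1$ and $N$. Give weight $\infty$ to all other pairs. For each frontier variable $x$ of the rule of $z$, arc (A2) yields $\hat w(x,\circ)\le w(z,\circ)-1$. Hence $\hat w(z,\circ)\le w(z,\circ)$, and $\mathcal R$ is *rda* on $G$.

Finally, Example 3 lies in $rda^F$ but not in *mfa*, which contains every $swa^X$. □

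The larger classes are no harder to recognize.

**Theorem 3 (Complexity).** *Given $\mathcal R$ and $G$, one can decide in polynomial time whether $\mathcal R$ is rda on $G$. Recognition is in PTIME for $rda^F$ and coNP-complete for $rda^D$ and $rda^U$. Every class of skolem-finite rule sets that contains aGRD is coNP-hard.*

## 5 THE SIZE OF THE GAIN

For $k\ge1$, let $\mathcal A_k$ consist of the following rules, where $q$ has arity $k+2$ and $1\le i\le k$.

$$\begin{array}{ll}
(a)& go(x)\to e(x,z)\\
(b)& e(x,y)\to le(y,y)\\
(c)& e(u,v),\,le(v,y)\to le(u,y)\\
(d)& e(x,y)\to q(y,x,\underbrace{y,\dots,y}_{k-1},x)\\
(m_i)& q(y,u,v_1,\dots,v_k),\,e(u',u),\,e(v_i,v'),\,le(v',y)\\
&\qquad\to q(y,u',\underbrace{u',\dots,u'}_{i-1},v',v_{i+1},\dots,v_k)\\
(g)& q(y,u,v_1,\dots,v_k),\,root(u)\to go(y)
\end{array}$$

Only rule $(a)$ creates nulls, and it arranges them in a chain. From each null $y$, the pointer $u$ walks back along the chain, and the counters $v_i$ limit how far it can go. The chain is extended beyond $y$ if $u$ reaches the root.

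**Proposition 3.** *The set $\mathcal A_k$ has $O(k^2)$ symbols and is $rda^F$. From $\{go(t_0),root(t_0)\}$, the set $\mathcal A_{n+3}$ creates a null of depth greater than $\mathrm{Ack}(n)$.*

*Proof:* The size bound is immediate. We use the following weights, with $\infty$ elsewhere:

- in $(a)$: $w(x,z)=-1$, $w(z,x)=1$ and $w(z,\circ)=\omega_1+1$;
- in $(b)$ and $(c)$: $w(y,y)=0$ and $w(u,y)=0$, respectively;
- in $(d)$ and $(m_i)$: $\omega_1$ on all pairs of head variables;
- in $(g)$: $w(y,\circ)=\omega_1$.

A body atom $e(s,t)$ then gives an arc $s\to t$ of weight $-1$ and an arc $t\to s$ of weight $1$. A body atom $le(s,t)$ gives an arc $s\to t$ of weight $0$. In $(g)$, the path $y\to u\to\circ$ has value $\omega_1\oplus(-1)=\omega_1$. It follows that (C1) holds in $(a)$, $(b)$, $(c)$ and $(g)$.

For the remaining pairs we use (C2), by showing that $q$ is $0$-confined. Order its positions as $v_k,\dots,v_1,u,y$. The head of $(d)$ is an entry. In $(m_i)$, the only new arguments are $u'$ and $v'$. Condition (M1) follows from $\hat w(u',u)=-1$ and $\hat w(v',y)\le0$. Condition (M2) follows from $\hat w(u,u')\le1$ and $\hat w(v_i,v')=-1$. The last equality also gives (M3), since $v_k,\dots,v_{i+1}$ are unchanged.

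For the depth, consider states $(s;s_1,\dots,s_k)$ of natural numbers, starting from $(1;0,\dots,0,1)$. If $s_i\ge1$, *operation $i$* increments $s$, decrements $s_i$, and sets $s_1,\dots,s_{i-1}$ to the new value of $s$. No counter $s_j$ ever exceeds $s$.

We claim that if $s_i\ge1$, then $s$ can be raised to at least $\Phi_{i-1}(s)$ while $s_i$ drops by one and the higher counters stay unchanged. For $i=1$, apply operation $1$. For $i>1$, operation $i$ sets $s_{i-1}$ to $s+1$. We can then use the induction hypothesis $s+1$ times, reaching at least $\Phi_{i-2}^{\,s+1}(s)=\Phi_{i-1}(s)$. This proves the claim. Since $s$ grows by one at a time, it takes every value from $1$ to $\Phi_{k-1}(1)$.

Let $t_j=f_z^{\,j}(t_0)$, and suppose that $t_j$ has been created, where $1\le j\le\Phi_{k-1}(1)$. Represent a state by the atom
$$q(t_j,t_{j-s},t_{j-s_1},\dots,t_{j-s_k}).$$
Rule $(d)$ yields the initial state. Rules $(b)$ and $(c)$ yield $le(t_{j'},t_j)$ for all $j'\le j$, so $(m_i)$ performs operation $i$ as long as $s<j$. A state with $s=j$ is therefore derived. Then $(g)$ gives $go(t_j)$, and $t_{j+1}$ is created.

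Thus the depth exceeds $\Phi_{k-1}(1)$. An easy induction gives $\Phi_i(1)\ge i+2$. For $k=n+3$ we obtain $\Phi_{n+2}(1)=\Phi_{n+1}(\Phi_{n+1}(1))\ge\mathrm{Ack}(n)$. □

**Theorem 4.** *For unbounded predicate arity, BCQ entailment is ACK-complete for each of $rda^F$, $rda^D$ and $rda^U$. Hardness holds for rule sets with a single existential variable.*

*Proof:* The number of ground atoms with terms of depth at most $D$ is elementary in $D$ and the input size. By Theorem 1, the chase can be computed and queried in time elementary in $\Phi_{N+2}(2N)$ and the input size. The problem is therefore in ACK.

For hardness, let $M$ be a deterministic machine running in time $\mathrm{Ack}(n)$, and take an input of length $n$. From $\{go(t_0),root(t_0)\}$, the set $\mathcal A_{n+3}$ makes $e$ the successor relation of a finite linear order with more than $\mathrm{Ack}(n)+1$ elements. Its first element is marked by $root$. Add the standard Datalog simulation of $M$ on the given input, with times and tape cells ranging over this order [7]. Use new head predicates for these rules, and query for an accepting state.

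The added rules have no existential variable and no link into $\mathcal A_{n+3}$. The weighting of Proposition 3, taken in the scale of the enlarged set and extended by $\infty$, is therefore still a certificate. □

**Corollary 1.** *There is no primitive recursive $\delta$ such that every $rda^F$ set is $\delta$-bounded. No primitive recursive function maps all entailment instances with $rda^F$ rules to instances with mfa rules and the same answer.*

*Proof:* The first claim follows from Proposition 3, since Ack outgrows every primitive recursive function. A function as in the second claim, followed by the 2EXPTIME algorithm for *mfa*, would make an ACK-hard problem primitive recursive. □

For a fixed rule set, entailment remains polynomial in the data, as it does for every skolem-finite set [17].

## 6 LIMITS TO FURTHER REFINEMENTS

Our classes are incomparable with *msa* and *mfa*. Example 3 gives one direction, and the next example gives the other.

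**Example 4.** Let $\mathcal T$ consist of the following rules, with constants $0$ and $1$:
$$a(x)\to e(x,z),p(z,1,0,0),\qquad p(x,y_1,y_2,y_3)\to p(x,y_2,y_3,y_1),$$
$$p(x,0,1,0)\to a(x).$$
Two rotations enable the last rule, so $\mathcal T$ is not skolem-finite.

Let $\mathcal T'$ be obtained by changing the last body to $p(x,1,1,0)$. It is *msa*, since no rotation of $(1,0,0)$ equals $(1,1,0)$. In both sets, $G^U$ consists of the four links from rule 1 to 2, from 2 to 2, from 2 to 3, and from 3 to 1. Once the links are given, certificates do not distinguish constants. By Theorem 1, $\mathcal T$ is not $rda^U$, so neither is $\mathcal T'$.

Section 5 of [1] proposes a refinement $Y^{U+}$, which disregards a cycle unless the unifiers along it can be composed. It states without proof that both termination and the coNP bound persist. We read the composition as starting at the rule of the existential position, as in the examples there. For rules with one body atom, each body on the cycle must then unify with a head atom instantiated by the preceding unifiers. We use only this property.

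If cycles must be simple, then $wa^{U+}$ wrongly accepts $\mathcal T$, because a simple cycle rotates at most once. If cycles may repeat nodes, the following result shows that termination and the coNP bound cannot both hold unless NP = PSPACE. Its proof is a standard simulation by linear rules (compare [3]).

**Proposition 4.** *Every class of skolem-finite rule sets that contains msa, or contains $wa^{U+}$ read as above, has a PSPACE-hard membership problem.*

## 7 CONCLUSION

Comparing the depths of arguments strictly extends the position-based classes $Y$, $Y^D$ and $Y^U$ at the same recognition complexity. It also separates the cost of the test from the depth of the chase: a polynomial computation can certify termination at Ackermannian depth.

Confinement currently treats one linearly recursive predicate at a time. Natural next steps are to extend it to mutual recursion, to determine the complexity of entailment for each fixed arity, and to evaluate the test on existing ontologies.

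## Appendix

**Proposition 1.** *The sets $G^F$, $G^D$ and $G^U$ are correct. Membership is in PTIME for the first and in NP for the other two.*

*Proof:* The claims about $G^F$ follow from first-order unification. For the other two sets we adapt the support argument of [1]. Fix a derivation. We use the following observation.

(†) *Let a null $\nu$ created at step $l$ be an argument of an atom produced at step $k>l$. Then some step $k'$ uses an atom that is produced at $l$ and has argument $\nu$, where either $k'=k$ or a chain of supports leads from $k'$ to $k$.*

Indeed, $\nu$ is a frontier value at step $k$. It is thus an argument of an atom of $\pi_k(B_k)$, which is produced at a step in $[l,k)$. If that step is not $l$, repeat the argument.

*Correctness of $G^D$.* We show by induction on $m-l$ that if step $l$ supports step $m$, then $R_l\leadsto R_m$. If a chain of at least two supports leads from $l$ to $m$, apply the induction hypothesis along it.

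Otherwise, let $A$ be the set of steps other than $l$ from which a chain of supports leads to $m$. Step $l$ supports no member of $A$. Let $I$ consist of $F_0$ and the atoms produced at steps in $A$. Then
$$\pi_l(B_l)\subseteq I,\qquad \pi_m(B_m)\subseteq I\cup\pi_l(H_l)\subseteq F_{m-1}.$$
The set $I$ contains no atom produced at $l$. By (†), it has no argument created at $l$. Replace the nulls that are arguments in $I$ by distinct new constants. Steps $l$ and $m$ then become a two-step derivation whose first step supports the second, so $R_m$ depends on $R_l$.

*Correctness of $G^U$.* Suppose that $l$ supports $m$, and rename the two rules apart. Let $\mu=\pi_l\cup\pi_m$, with nulls read as variables, and let
$$P=\{b\in B_m:\pi_m(b)\in\pi_l(H_l)\}.$$
It suffices to show that $(\mu,P)$ is an $E(R_l,R_m)$-unifier. We use induction on $m$.

Let $z$ be existential in $R_l$. The null $\nu=\pi_l(z)$ is the image of no other term of $H_l$. Suppose that it is an argument of $\pi_m(b)$ for some $b\notin P$. We must show that $z\in E(R_l,R_m)$.

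The atom $\pi_m(b)$ is produced at a step strictly between $l$ and $m$. Take $k'<m$ as in (†). By the previous part, $R_l\leadsto R_{k'}\leadsto R_m$. By induction, steps $l$ and $k'$ give an $E(R_l,R_{k'})$-unifier, and this unifier touches $z$. Since $R_{k'}\leadsto R_m$, we have $E(R_l,R_{k'})\subseteq E(R_l,R_m)$. The unifier is therefore an $E(R_l,R_m)$-unifier, and $z\in E(R_l,R_m)$ follows.

*Membership in NP.* A dependency is witnessed by a two-step derivation whose initial fact contains only atoms that the steps use. The relation $R\leadsto R'$ is witnessed by at most $N$ dependencies. The set $E(R,R')$ is built by at most $N$ unifiers, each checked against the set obtained so far and accompanied by its two dependency paths. Any such sequence builds a subset of $E(R,R')$. This suffices, because an $E$-unifier remains one when $E$ grows. □

**Proposition 2.** *For $Y$ from wa to swa and $X\in\{D,U\}$, both aGRD and the class $Y^X$ of [1] are included in $swa^X$.*

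*Proof:* On any subset of $G^D$, if $z\in O(x)$ for a body variable $x$, then a dependency path leads from the rule of $z$ to that of $x$. This proves the claim for *aGRD*. It also shows that a $\prec$-cycle, together with all links used to derive it, lies within one strongly connected component of the dependency graph.

By [1], each $Y^X$ is included in the *swa* class of the position graph $PG^X$ defined there. It therefore suffices to show that each link $(h,b)\in G^X$ within a component gives transition edges of $PG^X$ at all its positions. For $X=D$, this holds by definition.

For $X=U$, let the link go from $R$ to $R'$. In [1], an agglomerated rule is obtained by following paths from $R$ to a direct predecessor of $R'$. Each successive body is unified with the head of $R$, and the unified terms become frontier terms. Within a component, we can choose one such path that visits the rules used to build $E(R,R')$ in the order of their use. We take the corresponding unifiers at these visits and the empty unifier elsewhere.

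The resulting agglomerated rule has all of $E(R,R')$ in its frontier. The unifier witnessing $(h,b)\in G^U$ is then a piece-unifier with this rule that identifies $h$ and $b$. This gives the required edges. □

**Theorem 1.** *If $G$ is correct and $\mathcal R$ is rda on $G$, then all terms in all derivations have depth at most $\Phi_{N+2}(2N)$, and $\mathcal R$ is skolem-finite.*

Fix a derivation and a certificate $w$ with $w(z,\circ)<\infty$ for all existential $z$. Step $m$ *obeys $w$* if $\lambda(\pi_m(x),\pi_m(y))\le w(x,y)$ for all pairs $(x,y)$ of $R_m$. It *obeys $\hat w$* if $\lambda(\pi_m(s),\pi_m(t))\le\hat w(s,t)$ for all nodes $s,t$ of $R_m$. We need three lemmas.

**Lemma 2.** *If all steps before $m$ obey $w$, then step $m$ obeys $\hat w$.*

*Proof:* We first show that the weight of each arc $s\to t$ bounds $\lambda(\pi_m(s),\pi_m(t))$. We may assume that $\pi_m(s)$ is a null.

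- For (A1), the atom $\pi_m(b)$ contains a null, so it is produced at a step $l<m$ by some $h$. Then $(h,b)\in G$ and $h[i]\neq\circ$. The lead equals $\lambda(\pi_l(h[i]),\pi_l(h[j]))$, which is at most $w(h[i],h[j])$.
- For (A2), $\pi_m(s)$ was created at an earlier step as the image of some $z$. Its depth is at most $w(z,\circ)$, and $z\in O(s)$ by Lemma 1.
- For (A3), a created null is deeper than every frontier value.

By (1) and induction on the length of a path, the value of a path bounds the lead between its ends. This settles the case where $s$ is not existential.

Now let $z$ be existential. All nulls created at step $m$ have the same depth, which settles the case where $t$ is existential. For other $t$, if no frontier value is a null, then $d(\pi_m(z))=1$ and the lead is at most $1\le\hat w(z,t)$. Otherwise, take a frontier variable $x$ whose value is deepest. Then
$$\lambda(\pi_m(z),\pi_m(t))=1+\lambda(\pi_m(x),\pi_m(t))\le1\oplus\hat w(x,t)\le\hat w(z,t).\qquad\square$$

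The next lemma is an elementary case of the known bounds for controlled sequences [9]. We write $\|\cdot\|$ for the maximum norm.

**Lemma 3.** *Let $0\le K\le n$. Let $\vec v_0,\vec v_1,\dots$ be a lexicographically strictly decreasing sequence in $\mathbb N^r$ whose members differ only in their last $i$ coordinates. If $\|\vec v_0\|\le n$ and $\|\vec v_{j+1}\|\le\|\vec v_j\|+K$ for all $j$, then $\|\vec v_j\|+K\le\Phi_{i+1}(n)$ for all $j$.*

*Proof:* We use induction on $i$. For $i=0$ there is only one vector, and $n+K\le\Phi_1(n)$.

For $i>0$, the first of the last $i$ coordinates is at most $n$ initially and never increases. Its values split the sequence into at most $n+1$ consecutive blocks. Suppose that a block starts with norm at most $n'$, where $n'\ge K$. By induction, each norm in the block, increased by $K$, is at most $\Phi_i(n')$. So is the first norm of the next block. Iterating gives the bound $\Phi_i^{\,n+1}(n)=\Phi_{i+1}(n)$. □

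**Lemma 4.** *Suppose that steps $1,\dots,m$ obey $\hat w$ and that $p$ is $\ell$-confined. In every $p$-atom of $F_m$, the depths of any two arguments differ by at most $\omega_{\ell+1}$.*

*Proof:* Let $K=\omega_\ell+N$, let $r\le N$ be the arity of $p$, and let $a$ be a $p$-atom of $F_m$. We trace $a$ backwards. If the current atom lies in $F_0$ or is produced by an entry, we stop. Otherwise it is produced by a move, and we pass to the image of the $p$-atom in the body of that step. This gives a sequence $a_0,\dots,a_n=a$.

Let $D$ be the greatest depth of an argument of $a_0$. By (M1), no argument of any $a_j$ is deeper than $D$. Let $\vec v_j\in\mathbb N^r$ list the numbers $D-d(t)$ for the arguments $t$ of $a_j$, in the order of Definition 2. We have $\|\vec v_0\|\le K$, because $a_0$ consists of constants or is produced by an entry. By (M2), $\|\vec v_{j+1}\|\le\|\vec v_j\|+K$.

Let $j^*$ be the first index such that $a_{j^*}$ has a constant argument, or $n$ if there is none. For $j<j^*$, all arguments of $a_j$ are nulls. By (M3), some position of $a_{j+1}$ is then strictly deeper than in $a_j$, and no earlier position is shallower. Hence $\vec v_{j+1}$ is lexicographically smaller than $\vec v_j$. Lemma 3 gives
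$$\|\vec v_{j^*}\|\le\Phi_{r+1}(K)\le\omega_{\ell+1}.$$

If $j^*=n$, the depths in $a$ lie between $D-\omega_{\ell+1}$ and $D$. Otherwise, $a_{j^*}$ has an argument of depth $0$, so $D=\|\vec v_{j^*}\|\le\omega_{\ell+1}$. The depths in $a$ then lie between $0$ and $\omega_{\ell+1}$. □

*Proof of Theorem 1:* We show by induction that every step obeys $w$. Suppose that all steps before $m$ do. By Lemma 2, steps $1,\dots,m$ obey $\hat w$. This gives the required bound at step $m$ for the pairs satisfying (C1). Lemma 4, applied to the atoms of $\pi_m(H_m)\subseteq F_m$, gives it for the pairs satisfying (C2).

Every null thus has depth at most some finite value $w(z,\circ)\le\omega_N+N$. Since $\omega_{\ell+1}+N\le\Phi_{N+1}^{\,2}(\omega_\ell+N)$, we get
$$\omega_N+N\le\Phi_{N+1}^{\,2N}(N)\le\Phi_{N+2}(2N).$$
Only finitely many atoms over the symbols of $F_0$ and the skolemized rules respect this depth bound. Each step adds an atom, so the derivation is finite. □

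**Theorem 3.** *Given $G$, rda on $G$ is decidable in polynomial time. Recognition is in PTIME for $rda^F$ and coNP-complete for $rda^D$ and $rda^U$. Every class between aGRD and the skolem-finite sets is coNP-hard.*

*Proof:* *Arithmetic.* Represent $\omega_\ell+c$ by $(\ell,c)$, and $-1$ by $(0,-1)$. Since $\omega_{\ell+1}>2(\omega_\ell+N)$, comparison is lexicographic. For finite arguments, $\alpha\oplus\beta$ is computed as follows, where $\omega_{N+1}$ is read as $\infty$.

- If both summands $\alpha$ and $\max(0,\beta)$ exceed $N$, the result is $\omega_{\ell+1}$, where $\ell$ is the larger of their first indices.
- Otherwise, their sum is $\omega_\ell+c$ with $-1\le c\le2N$. The result is $\omega_{\ell+1}$ if $c>N$, it is $\omega_\ell$ if $c=-1$ and $\ell>0$, and it is the sum itself in all other cases.

The origin sets are computed by a polynomial fixpoint iteration. Since $\oplus$ is monotone, $\hat w$ can be computed from $w$ by dynamic programming on the number of arcs.

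*Confinement.* Fix $p$ and $\ell$, and set aside the head atoms that are entries. Each remaining head atom needs a unique body $p$-atom and must satisfy (M1) and (M2). These conditions are checked directly.

For such a head atom, call position $j$ *weak* if $\hat w(s_j,t_j)\le0$, and *strict* if $\hat w(s_j,t_j)=-1$. Repeatedly choose a position that is weak for all remaining atoms and strict for at least one, and delete the atoms for which it is strict. If all atoms get deleted, the chosen positions followed by the others form an order satisfying (M3).

Conversely, suppose that a suitable order exists. Among the positions that witness (M3) for the remaining atoms, the earliest is always an admissible choice. Hence the procedure cannot get stuck.

*The least certificate.* Let $T(w)(x,y)$ be the minimum of $\hat w(x,y)$ and all $\omega_{\ell+1}$ such that $x,y$ are variables of one head atom with an $\ell$-confined predicate. The operator $T$ is computable in polynomial time. It is monotone, because lowering $w$ lowers $\hat w$ and preserves confinement.

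The certificates are exactly the weightings with $T(w)\le w$. Iterating $T$ from the constant weighting $-1$ therefore reaches the least certificate. There are $O(N^2)$ pairs and $O(N^2)$ values, so $O(N^4)$ rounds suffice. We accept if the result is finite on $(z,\circ)$ for every existential $z$. With Proposition 1, this places $rda^F$ in PTIME.

*Membership in coNP.* Let $X\in\{D,U\}$. To certify rejection, guess a set $G'\subseteq G^X$, with a witness for each link as in Proposition 1, and check that $\mathcal R$ is not *rda* on $G'$. This is sound because a certificate for $G^X$ is one for $G'$. It is complete because $G'=G^X$ may be guessed.

*Hardness.* We reduce from non-3-colourability (compare [11]). Let $\Gamma$ be a connected graph with at least one edge, and fix a vertex $u_0$. Consider the single rule
$$\{ed(x_u,x_v): uv\text{ is an edge of }\Gamma\}\cup\{mark(x_{u_0})\}$$
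$$\to\ \{ed(z_i,z_j): 1\le i\ne j\le3\}\cup\{mark(z_1),out(x_{u_0},z_1)\}.$$

If $\Gamma$ is 3-colourable, the rule applies to each new triangle with $x_{u_0}$ mapped to the marked null. This is a new frontier value each time, so the rule is not skolem-finite.

If the rule depends on itself, the second step maps some variable $x_u$ to a null created by the first. By connectivity, it maps all of $\Gamma$ into the new triangle, so $\Gamma$ is 3-colourable. Hence the rule is *aGRD* whenever $\Gamma$ is not 3-colourable.

Every class between *aGRD* and the skolem-finite sets is thus coNP-hard. By Theorems 1 and 2, this includes $rda^D$ and $rda^U$. □

**Proposition 4.** *Every class of skolem-finite rule sets that contains msa, or contains $wa^{U+}$ as read in Section 6, is PSPACE-hard.*

*Proof:* Fix a deterministic machine that stays on its input cells and has a PSPACE-complete acceptance problem. Use constants for states, cell numbers and tape symbols. For an input $u_1\cdots u_n$, take the rules
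$$a(x)\to e(x,z),\,p(z,q_0,1,u_1,\dots,u_n),$$
$$p(x,q_{\rm acc},y_0,y_1,\dots,y_n)\to a(x).$$
For each cell $i$ and each transition that reads $\sigma$ in state $q$, writes $\sigma'$, enters $q'$ and moves to cell $i'$, add the rule
$$p(x,q,i,y_1,\dots,\sigma,\dots,y_n)\to p(x,q',i',y_1,\dots,\sigma',\dots,y_n),$$
where $\sigma$ and $\sigma'$ stand in place of $y_i$.

If the machine accepts, then $a$ is derived for each new null, so the chase of $a(c)$ is infinite.

Suppose that it does not accept. In the *msa* computation, the $p$-atoms with first argument $c_z$ describe reachable configurations. Hence $a(c_z)$ is never derived, no edge leaves $c_z$, and the set is *msa*.

Likewise, a cycle through an existential position must pass through the rule containing $q_{\rm acc}$. Composing unifiers from the first rule yields only $p$-atoms that describe reachable configurations, and none of them unifies with the body of that rule. The set is therefore $wa^{U+}$.

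Thus any class as in the statement contains the rule set exactly when the machine does not accept. □
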